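# Optimal Value Transfer for Lifelong Monte Carlo Tree Search over Smooth Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Monte Carlo Tree Search (MCTS) uses solved tasks to bound the Q-values of a new one. The adaptive UCT bound (aUCT) of Zhang and Lan takes the best Lipschitz bound offered by a single source task. This paper asks what the sources imply *jointly*, and how often even that fails over a lifetime. For smoothly parameterized rewards and transitions, we derive a curvature-aware bound (cUCT) that uses only past values and parameter distances and is never worse than aUCT. Consider $m$ tasks on a $k$-dimensional surface, with effective horizon $H$. In the worst case aUCT exceeds the true value by more than $\epsilon$ on $\Theta(H^{3k/2}\epsilon^{-k})$ tasks. For cUCT the count is $\Theta(H^{k+1/2}\epsilon^{-(k+1)/2})$. For independent tasks from a worst-case distribution it is $\Theta(N\sqrt{\ln(e+m/N)})$, where $N=H^k\epsilon^{-k/2}$, truncated at $m$ and at the preceding count. No valid rule based on past values does better. The same rates give the number of searches needed to produce an $\epsilon$-optimal policy for every task.

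## 1 Introduction

MCTS directs its simulations by upper confidence bounds, so a planner facing many related tasks benefits from carrying such bounds between them. LiZero, proposed by Zhang and Lan [1], does this with aUCT. Each past task contributes its estimated Q-value, a confidence term, and a multiple of its distance to the new task. The smallest contribution caps the UCT index. For large state spaces, the distance is measured between the parameters of neural models.

A minimum uses one source at a time. It cannot distinguish a task surrounded by sources from one whose sources all lie to one side. We therefore ask: *what is the tightest bound that past values and parameter distances imply, and on how many tasks can it be loose?*

Ordinary error estimates for interpolation do not answer this, because the optimal value has kinks wherever the optimal policy changes. However, the optimal value is a maximum of smooth functions, so its kinks are all convex. An upper bound needs only this one-sided regularity. The main difficulty is that a lifelong agent does not choose its sources. Tasks may advance as a slow front, so that no new task is ever surrounded. We show that this costs the Lipschitz rate in exactly one of the $k$ dimensions. When tasks are independent, it costs only the square root of a logarithm.

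We make three contributions. First, we derive cUCT, the tightest bound implied by the slope and curvature of optimal values. Second, we bound its number of loose tasks, and give a planner that runs that many searches up to a constant factor. Finally, we prove lower bounds on five-state MDPs that match simultaneously in $\epsilon$, $H$ and $m$.

## 2 Background

We consider MDPs with common finite spaces $\mathcal S,\mathcal A$, rewards in $[0,1]$ and discount $\gamma\ge 1/2$. Write $H=1/(1-\gamma)$.

Lipschitz value transfer was developed by Lecarpentier et al. [2] and brought to MCTS in [1]. The later LiSFC-Search [3] retains the minimum over sources. Guarantees for continuous task families are usually covering numbers of order $\epsilon^{-k}$, as in Modi et al. [4] and Cho et al. [5]. Covering is unavoidable when the model is only Lipschitz [4]. We also assume bounded second derivatives, from which aUCT gains nothing (Theorem 5.1).

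We use the parameter distance of [1, Section 4.2], since the uniformly averaged distance of [1, Definition 3.1] does not give the pointwise bound stated there. If all states are absorbing and one state's reward changes by 1, that distance is $1/|\mathcal S|$ while a Q-value changes by $H$.

The closest algorithm is the policy cache of Nemecek and Parr [6]. It uses upper and lower bounds to decide when to solve a task, for fixed dynamics and linearly varying rewards. Convex envelopes of Lipschitz bounds also appear in dual dynamic programming [7]. When sample points can be chosen freely, the rate $\epsilon^{-k/2}$ is classical for convex approximation [8] and is known for semiconvex value functions [9]. Blum et al. [10] study planar convex hulls in random order. Our count is a one-sided relative of the eluder dimension [11]. To our knowledge, the two lifetime rates proved here are new.

## 3 Our Proposed Solution

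### 3.1 Deriving the Curvature-Aware Upper Confidence Bound (cUCT)

We first specify the task families. All theorems are proved in the appendix.

**Definition 3.1.** A family $\mathcal M_\phi=\langle R_\phi,P_\phi\rangle$, $\phi\in\mathbb R^D$, is *smooth* if its entries are $C^2$ and, for every $(s,a)$,
$$|\dot R|\le1,\qquad|\ddot R|\le1,\qquad\sum_{s':P(s')>0}\frac{\dot P(s')^2}{P(s')}\le1,\qquad\sum_{s'}|\ddot P(s')|\le1 .$$
Dots denote derivatives along any unit-speed line. The tasks are $\phi_t=\Phi(x_t)$, where $x_t$ lies in the unit ball $B\subset\mathbb R^k$, and $\Phi$ and its Jacobian are 1-Lipschitz. The agent observes $\phi_t$. It need not know $x_t$, $\Phi$ or $k$.

After rescaling $\phi$, this covers softmax models whose logits and rewards have bounded first and second derivatives. Set
$$L=2H^{3/2},\qquad\beta=4H^2.$$
Call $f:\mathbb R^D\to\mathbb R$ *regular* if it is $L$-Lipschitz and every $\phi$ has a vector $G$, $\|G\|\le L$, such that
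$$f(z)\ge f(\phi)+\langle G,z-\phi\rangle-\tfrac\beta2\|z-\phi\|^2\quad\text{for all }z.\tag{1}$$

**Lemma 3.2.** In a smooth family, for every fixed policy $\pi$, the maps $\phi\mapsto Q^\pi_\phi(s,a)$ and $\phi\mapsto V^\pi_\phi(s)$ have gradient norm at most $L$ and Hessian norm at most $\beta$. Hence $Q^*_\phi(s,a)$ and $V^*_\phi(s)$ are regular.

Let $f(\phi)$ be one fixed such optimal value. A *source* is a pair $(\phi_i,u_i)$ with $u_i\ge f(\phi_i)$. Thus $u_i$ plays the role of an estimate plus its confidence term. In this notation,
$$U_{\rm aUCT}(\phi)=\min_i\big[u_i+L\|\phi-\phi_i\|\big].$$
The constant obtained in [1] is $H^2$. We compare against the version with constant $L$, whose order is optimal.

Let $\omega$ be the Huber function: $\omega(v)=\frac\beta2\|v\|^2$ for $\|v\|\le L/\beta$, and $\omega(v)=L\|v\|-L^2/(2\beta)$ otherwise. Define
$$U_{\rm cUCT}(\phi)=\max_{\|c-\phi\|\le L/\beta}\ \min_i\big[u_i+\omega(\phi_i-c)-\omega(\phi-c)\big].\tag{2}$$
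An empty minimum is $+\infty$.

**Theorem 3.3 (cUCT Rule).** We have $f(\phi)\le U_{\rm cUCT}(\phi)\le U_{\rm aUCT}(\phi)$. Moreover, some regular $\tilde f$ satisfies $\tilde f(\phi_i)\le u_i$ for all $i$ and $\tilde f(\phi)=U_{\rm cUCT}(\phi)$.

The gain comes from the single center $c$ in (2): all sources must be consistent with the same slope at $\phi$.

We now turn to a lifetime of $m$ tasks. Call task $t$ *loose* for a bound $U$ if $U(\phi_t)>f(\phi_t)+\epsilon$, where $U$ uses the sources available when the task arrives. Throughout, $0<\epsilon\le10^{-4}H$, and constants in $O,\Omega,\Theta$ depend only on $k$. Put
$$N=(H^2/\epsilon)^{k/2},\qquad\Lambda=\sqrt{H/\epsilon},$$
$$T_{\rm any}=\min\{m,\ N\Lambda\},\qquad T_{\rm iid}=\min\Big\{m,\ N\Lambda,\ N\sqrt{\ln(e+m/N)}\Big\}.$$

**Theorem 3.4 (Lifetime Guarantee).** Suppose that sources are never discarded, and that every task loose for cUCT becomes a source with $u_t\le f(\phi_t)+\epsilon/2$.

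1. Every task sequence has $O(T_{\rm any})$ loose tasks.
2. If the $x_t$ are i.i.d. from any distribution on $B$, the expected number is $O(T_{\rm iid})$.

Neither count depends on $|\mathcal S|$, $|\mathcal A|$ or $D$. The bound can replace aUCT directly in LiZero's selection rule. On a task that is not loose at $(s,a)$, if $a$ is more than $\epsilon$ suboptimal, then its cap lies below $V^*(s)$. This is the pruning condition behind the acceleration factor of [1]. The guarantee holds for each pair separately, and different pairs may be loose on different tasks.

### 3.2 Our Proposed Planner Using cUCT

Fix a root $s_0$, let $f(\phi)=V^*_\phi(s_0)$, and put $\xi=\epsilon/8$. We treat a *search* on $\phi_i$ as a subroutine that returns a number $u_i$, a policy $\pi_i$ and a vector $h_i$ with
$$f(\phi_i)\le u_i\le V^{\pi_i}_{\phi_i}(s_0)+\xi,\qquad\big\|h_i-\nabla_\phi V^{\pi_i}_{\phi_i}(s_0)\big\|\le\sqrt{\beta\xi}.\tag{3}$$
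Each search supplies a source and a lower bound on the value of its policy,
$$\ell_i(\phi)=u_i-\tfrac32\xi+\langle h_i,\phi-\phi_i\rangle-\beta\|\phi-\phi_i\|^2 .$$
If $U_{\rm cUCT}(\phi_t)-\ell_i(\phi_t)\le\epsilon$ for some stored $i$, the planner returns $\pi_i$ without any simulation. Otherwise it searches, stores the result and returns the new policy. Pseudo-code is in Appendix B.

**Theorem 3.5 (Number of Searches).** Every returned policy is $\epsilon$-optimal at $s_0$. The planner runs $O(T_{\rm any})$ searches on any sequence, and $O(T_{\rm iid})$ in expectation on i.i.d. tasks.

## 4 Computing cUCT in Practice

### 4.1 Distance-based Computation

The gradient of $\omega$ is $\beta$-Lipschitz, and $\omega(\phi-c)=\frac\beta2\|\phi-c\|^2$ on the feasible ball. Hence (2) maximizes a concave function of $c$.

As a function of $\|v\|^2$, $\omega(v)$ has slope at most $\beta/2$. Projecting $c$ onto the affine span of $\phi$ and the sources therefore cannot lower the objective. So cUCT depends only on the $u_i$ and the pairwise parameter distances.

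With $\bar p=\beta(c-\phi)$, the $i$-th bracket in (2) is at most
$$u_i-\langle\bar p,\phi_i-\phi\rangle+\tfrac\beta2\|\phi_i-\phi\|^2,\qquad\|\bar p\|\le L.\tag{4}$$
Averaging with any probability vector $\lambda$ gives the explicit bound
$$U_{\rm cUCT}(\phi)\le\sum_i\lambda_iu_i+L\Big\|\sum_i\lambda_i\phi_i-\phi\Big\|+\frac\beta2\sum_i\lambda_i\|\phi_i-\phi\|^2 .$$
When the sources surround $\phi$, a suitable $\lambda$ removes the first-order term.

### 4.2 Sample-based Inputs

The vector $h_i$ can be estimated by rollouts in the model. Draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, follow $\pi_i$ for $t$ transitions, and record
$$H\Big(\nabla R(s_t,a_t)+R(s_t,a_t)\sum_{j=1}^t\nabla\ln P(s_j\mid s_{j-1},a_{j-1})\Big).$$
By the calculation in Appendix A.1, this is unbiased and each coordinate has second moment at most $2H^3$. A median of means over $O(DH\epsilon^{-1}\ln(1/\delta))$ rollouts thus meets the gradient condition in (3) with probability $1-\delta$.

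Randomized searches cause no further difficulty. If each fails with probability at most $\delta/m$, then with probability $1-\delta$ the run coincides with one in which failed outputs are replaced by correct ones. Our theorems apply to that run.

## 5 Evaluations

Our evaluation is theoretical. In all lower bounds, $\Phi$ is the identity and past values are known exactly.

**Theorem 5.1 (aUCT).** Under the retention rule of Theorem 3.4, aUCT has $O(\min\{m,N\Lambda^k\})$ loose tasks. For some smooth family and i.i.d. tasks, the expected number is $\Omega(\min\{m,N\Lambda^k\})$. The lower bound persists if $L$ is replaced by any Lipschitz constant valid for all smooth families.

A *value-transfer rule* maps $(\phi_i,f(\phi_i))_{i<t}$ and $\phi_t$ to a possibly random number $U_t$. It is *valid* if $\Pr\{U_t\ge f(\phi_t)\}\ge3/4$ for every smooth family, sequence and $t$.

A *search-based planner* observes the task parameters and learns about the family only through searches (3) on tasks seen so far. It is *valid* if each returned policy is $\epsilon$-optimal with probability at least $3/4$, for every smooth family and sequence.

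**Theorem 5.2 (Optimality).** There are a five-state smooth family, a task sequence and a task distribution with the following property. In expectation, every valid value-transfer rule has $\Omega(T_{\rm any})$ loose tasks on the sequence and $\Omega(T_{\rm iid})$ under the distribution. The same bounds hold for the number of searches of every valid search-based planner.

**Theorem 5.3 (Complete Past Models).** Even a valid rule that is given the entire MDP of every past task has $\Omega(\min\{m,N\})$ loose tasks in expectation, for some smooth family and i.i.d. tasks.

| Bound | Arbitrary order | I.i.d. tasks |
|---|---|---|
| aUCT | $N\Lambda^k$ | $N\Lambda^k$ |
| cUCT | $N\Lambda$ | $N\min\{\Lambda,\sqrt{\ln(e+m/N)}\}$ |
| Best value-transfer rule | $N\Lambda$ | $N\min\{\Lambda,\sqrt{\ln(e+m/N)}\}$ |

*Table 1: Worst-case numbers of loose tasks, up to constants and truncation at $m$.*

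In arbitrary order, cUCT gains a factor $(H/\epsilon)^{(k-1)/2}$ over aUCT. On i.i.d. tasks, access to complete past models could improve on cUCT by at most the square root of a logarithm.

## 6 Conclusions

Using sources jointly lowers the exponent of lifelong value transfer from $k$ to $(k+1)/2$. For independent tasks it lowers it to $k/2$, with a necessary square-root logarithmic factor. These rates are optimal for transfer based on values or search outputs.

The results require model parameters that lie on a smooth surface, as with a shared network and a task embedding. Independently trained networks need not satisfy this. We count loose tasks and searches, and make no claim about the convergence time of UCT within a search.

## Impact Statement

This work is theoretical and may reduce repeated planning effort. Its certificates concern the modeled tasks and are only as reliable as the model and its smoothness constants.

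## A Appendix

### A.1 Proof of Lemma 3.2

We apply to the transitions the score calculation used for policy gradients [12]. A trajectory with $t$ transitions has probability $p=\Pi\prod_{j=1}^tP_j$, where the product $\Pi$ of action probabilities does not depend on $\phi$.

Set $Z_j=\dot P_j/P_j$ if $P_j>0$, and $Z_j=0$ otherwise. In the latter case $\dot P_j=0$, since $P_j$ is at a minimum. Then
$$\dot p=p\sum_jZ_j,\qquad\ddot p=\Pi\sum_j\ddot P_j\prod_{l\ne j}P_l+p\Big[\Big(\sum_jZ_j\Big)^2-\sum_jZ_j^2\Big].$$
The $Z_j$ are martingale differences with conditional variance at most 1. Summing over trajectories gives $\|\dot p\|_1\le\sqrt t$ and $\|\ddot p\|_1\le t+2t$.

The expected reward at time $t$ therefore has first derivative at most $\sqrt t+1$ and second derivative at most $3t+2\sqrt t+1\le4t+2$, in absolute value. These bounds justify termwise differentiation of the discounted sum. Using $\sum_t\gamma^tt=H(H-1)$ and Jensen's inequality,
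$$\sum_t\gamma^t(\sqrt t+1)\le H\sqrt{H-1}+H\le L,\qquad\sum_t\gamma^t(4t+2)\le\beta .$$
An optimal value is a maximum of such functions, so it is $L$-Lipschitz. The gradient of a policy optimal at $\phi$ satisfies (1). ∎

### A.2 Proof of Theorem 3.3

The projection step below also underlies the interpolation conditions of [13].

Take $G$ from (1) and put $c=\phi+G/\beta$. For $\|z-c\|\le L/\beta$, inequality (1) reads
$$f(z)+\omega(z-c)\ge f(\phi)+\omega(\phi-c).$$
For $z$ outside this ball, let $z'$ be its projection onto the ball. Then $f(z)\ge f(z')-L\|z-z'\|$ and $\omega(z-c)=\omega(z'-c)+L\|z-z'\|$. So the inequality holds for all $z$. Taking $z=\phi_i$ proves $f(\phi)\le U_{\rm cUCT}(\phi)$.

Since $\omega$ is $L$-Lipschitz, $U_{\rm cUCT}\le U_{\rm aUCT}$.

Finally, let $c$ maximize (2) and define $\tilde f(z)=\min_i[u_i+\omega(\phi_i-c)]-\omega(z-c)$. This function is $L$-Lipschitz with $\beta$-Lipschitz gradient, so it is regular. It has the required values. ∎

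### A.3 Proof of Theorem 3.4

Let $F=f\circ\Phi$ and $\eta=\epsilon/2$, and let $J(x)$ be the Jacobian of $\Phi$. For $\|\bar p\|\le L$ and $x,z\in B$, Taylor's theorem and $L\le\beta$ give
$$\big|\langle\bar p,\Phi(z)-\Phi(x)\rangle-\langle J(x)^\top\bar p,z-x\rangle\big|\le\tfrac\beta2\|z-x\|^2.\tag{5}$$
Order the deterministic stationary policies. Let $G(x)$ be the value gradient at $\Phi(x)$ of the first one that is optimal there, and put $g(x)=J(x)^\top G(x)$. Then $\|g(x)\|\le L$, and (1) and (5) give
$$F(z)\ge F(x)+\langle g(x),z-x\rangle-\beta\|z-x\|^2\quad(z\in B).\tag{6}$$

A *witness* for $x$ against a set $K\subset B$ is a vector $p$ with $\|p\|\le L$ and
$$F(z)\ge F(x)+\eta+\langle p,z-x\rangle-\beta\|z-x\|^2\quad(z\in K).\tag{7}$$
Its *tilt* is $\|p-g(x)\|/\sqrt{\beta\eta}$, which is at most $3\Lambda$.

Suppose a feasible $c$ makes the objective in (2) at $\phi=\Phi(x)$ exceed $F(x)+\epsilon$. By (4) and (5),
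$$p=\beta J(x)^\top(c-\Phi(x))\tag{8}$$
is then a witness against all sources with $u_i\le f(\phi_i)+\eta$.

The key lemma shows that small tilts cannot occur often in sequence, while large tilts cannot occur often simultaneously.

**Lemma A.1.** Let $\sigma\ge1$.

(a) If every entry of a sequence has a witness of tilt at most $\sigma$ against its predecessors, the sequence has length $O(N\sigma)$.

(b) In any finite list, $O(N/\sigma)$ entries have a witness of tilt greater than $\sigma$ against all other entries.

*Proof.* To a point $x$ with a witness $p$ of tilt $\theta$, attach the tube
$$\mathcal T=\Big\{x+\frac{\zeta}{4\beta}\ :\ \zeta=(1-\tau)g(x)+\tau p+v,\ \ \tfrac12\le\tau\le1,\ \ \|v\|\le\sqrt{\beta\eta}\Big\}.$$
This is the $r$-neighborhood of a segment of length $\theta r/2$, where $r=\frac14\sqrt{\eta/\beta}$. It has volume $\Omega((1+\theta)/N)$. Since $\|\zeta\|\le2\beta$, it lies in $2B$.

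Define $\psi_z(y)=F(z)+2\beta\|y-z\|^2$. For $y=x+\zeta/(4\beta)\in\mathcal T$,
$$\psi_z(y)-\psi_x(y)=F(z)-F(x)-\langle\zeta,z-x\rangle+2\beta\|z-x\|^2 .$$
Averaging (6) and (7) with weights $1-\tau$ and $\tau$ gives
$$\psi_z(y)-\psi_x(y)\ge\tau\eta-\frac{\|v\|^2}{4\beta}\ge\frac\eta4\quad(z\in K).\tag{9}$$
Using (6) alone gives
$$\psi_z(y)-\psi_x(y)\ge-\frac{\|\zeta-g(x)\|^2}{4\beta}\ge-(1+\theta)^2\frac\eta4\quad(z\in B).\tag{10}$$

For (b), inequality (9) makes the tubes pairwise disjoint. Comparing volumes proves the claim.

For (a), consider the entries with $2^j\le1+\theta<2^{j+1}$. Suppose $y$ lies in $l$ of their tubes. By (9), $\psi(y)$ drops by at least $\eta/4$ from each of these $l$ entries to the next. By (10), applied to the first of them, the total drop is less than $4^{j+1}\eta/4$. Thus $l\le4^{j+1}$.

Each of these tubes has volume $\Omega(2^j/N)$, so there are $O(N2^j)$ such entries. Summing over $j\ge0$ with $2^j\le1+\sigma$ proves (a). ∎

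Fix $1\le\sigma\le\Lambda$. Call a sequence a *chain* if every entry has a witness of tilt greater than $\sigma$ against its predecessors. Subsequences of chains are chains. Let $n_0=CN/\sigma$, with $C\ge1$, be the bound in (b). Since $N\ge\Lambda$, we have $n_0\ge1$.

**Lemma A.2.** Let each of $x_1,x_2,\dots$ have law $\mu$, independently of the preceding history. Let $A_1\supseteq A_2\supseteq\cdots$ be measurable sets, with $A_t$ determined by the history preceding $x_t$. Call $x_t$ a *hit* if $x_t\in A_t$. If the hits always form a chain, their expected number up to time $m$ is $O(n_0\ln(e+m/n_0))$.

*Proof.* We begin with the first-moment argument for increasing subsequences [14]. At most $n_0^l$ orderings of a list of length $l$ are chains. Indeed, (b) leaves at most $n_0$ choices for the last entry, then at most $n_0$ for the one before it, and so on. Take $l=\lceil8e^2n_0\rceil$. Then $4l$ i.i.d. points contain a chain of length $l$ as a subsequence with probability at most
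$$\binom{4l}{l}\frac{n_0^l}{l!}\le\Big(\frac{4e^2n_0}{l}\Big)^l\le2^{-l}.$$

Divide time into blocks. Let $A$ be the current set when a block starts, and condition on the history so far. If $\mu(A)=0$, there are almost surely no further hits. Otherwise, end the block at the $4l$-th arrival in $A$. These arrivals are i.i.d. with law $\mu(\cdot\mid A)$ and include every hit of the block. The expected number of hits in the block is therefore at most $l+4l\,2^{-l}\le3l/2$.

Let $\mathcal E$ be the event that the current set after the block has measure greater than $\mu(A)/2$. If $\tau_i$ is the time of the $i$-th arrival, that arrival is a hit with probability
$$\mathbb E\big[\mu(A_{\tau_i})/\mu(A)\big]\ge\Pr(\mathcal E)/2.$$
Thus $2l\Pr(\mathcal E)\le3l/2$. Each block halves the measure with conditional probability at least $1/4$.

Put $n_1=\lceil\log_2(1+m/n_0)\rceil$. Reaching $n_1$ halvings takes at most $4n_1$ blocks in expectation, each containing at most $4l$ hits. Afterwards the measure is at most $n_0/m$, so at most $n_0$ further hits are expected by time $m$. ∎

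We now prove a slightly stronger form of the theorem, which is needed in A.4. Let $E_1\supseteq E_2\supseteq\cdots$ be measurable subsets of $B$, with $E_t$ determined before task $t$. Call task $t$ *counted* if it is loose and $x_t\in E_t$. We assume only that counted tasks become sources of accuracy $\eta$, and we bound their number. The theorem is the case $E_t=B$.

By (8), each counted task has a witness against all earlier counted tasks. Lemma A.1(a) with tilt bound $3\Lambda$ gives $O(N\Lambda)$ counted tasks, and there are trivially at most $m$.

For i.i.d. tasks, put $\sigma=\sqrt{\ln(e+m/N)}$. If $\sigma>\Lambda$, the preceding bound suffices. Otherwise, let $A_t$ consist of the $x\in E_t$ for which some feasible $c$ satisfies both of the following conditions:

- the objective in (2) at $\Phi(x)$, with the sources available at time $t$, exceeds $F(x)+\epsilon$;
- the vector (8) has tilt greater than $\sigma$.

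These sets decrease as sources are added. They are measurable, since the strict inequalities can be tested on a countable dense set of vectors $c-\Phi(x)$. Every hit is counted, so the hits form a chain. To apply Lemma A.2, continue the run past time $m$, keeping $E_t=E_m$ and adding every task with its exact value.

The expected number of hits is then
$$O\Big(\frac N\sigma\ln\Big(e+\frac{m\sigma}N\Big)\Big)=O\Big(\frac N\sigma(\sigma^2+\ln\sigma)\Big)=O(N\sigma).$$
Every other counted task has a witness of tilt at most $\sigma$ against the earlier counted tasks. By Lemma A.1(a), there are $O(N\sigma)$ of these. ∎

### A.4 Proof of Theorem 3.5

Let $G_i=\nabla_\phi V^{\pi_i}_{\phi_i}(s_0)$. By (3),
$$|\langle h_i-G_i,\phi-\phi_i\rangle|\le\tfrac\xi2+\tfrac\beta2\|\phi-\phi_i\|^2.\tag{11}$$
Together with Lemma 3.2 and (3), this gives $\ell_i(\phi)\le V^{\pi_i}_\phi(s_0)$. Correctness follows from Theorem 3.3.

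Let $E_t$ be the set of $x$ that would trigger a search at time $t$. These sets decrease. A searched task satisfies at least one of
$$U_{\rm cUCT}(\phi_t)>F(x_t)+\epsilon/2,\qquad\max_i\ell_i(\phi_t)<F(x_t)-\epsilon/2.$$
Since $\xi\le\epsilon/4$, the stronger statement in A.3, with $\epsilon/2$ in place of $\epsilon$, bounds the searches of the first kind.

For the second kind we use a packing argument in the style of [8]. Put $g_i=J(x_i)^\top G_i$ and $y_i=x_i+g_i/(4\beta)\in2B$. Let $i<t$ be searches of this kind and put $v=x_t-x_i$. From $F(x_t)>\ell_i(\phi_t)+4\xi$, (11) and (5),
$$F(x_t)>F(x_i)+2\xi+\langle g_i,v\rangle-2\beta\|v\|^2 .$$
Evaluating $\pi_t$ on task $i$ gives
$$F(x_i)\ge F(x_t)-\xi-\langle g_t,v\rangle-\beta\|v\|^2 .$$
Adding these inequalities yields
$$4\beta\langle y_t-y_i,v\rangle>\xi+\beta\|v\|^2\ge2\sqrt{\beta\xi}\,\|v\|.$$
Hence $\|y_t-y_i\|>\frac12\sqrt{\xi/\beta}$. There are $O(\min\{m,N\})$ such searches, which is within both claimed bounds. ∎

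### A.5 Proof of Theorem 5.1

For the upper bound, any two loose tasks are more than $\epsilon/(2L)$ apart in $B$. There are thus $O((L/\epsilon)^k)=O(N\Lambda^k)$ of them.

For the lower bound, consider five states and two actions. The root $s_0$ leads to $s_1$, and both have reward 0. At $s_1$, the *safe* action leads to an absorbing state with reward $1/2$. The *risky* action leads to a state with reward $\varrho$. That state moves to a zero-reward sink with probability $q(\|\phi-c\|)$ and otherwise stays put, where
$$q(d)=\frac{d^2}{8(1+d^2)}.$$
The actions coincide except at $s_1$. Along unit-speed lines, direct differentiation gives $\dot q^2\le q/2$ and $|\ddot q|\le1/4$. Since $q\le1/8$, the family is smooth. For either action $a$,
$$f(\phi)=Q^*_\phi(s_0,a)=V^*_\phi(s_0)=\gamma^2H\max\Big\{\frac12,\ \frac{\varrho}{1+\gamma Hq(\|\phi-c\|)}\Big\}.$$

The *null family* has $\varrho=0$ and constant value $v_0=\gamma^2H/2$.

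For $0<r\le H^{-1/2}$, the *$(c,r)$-family* has $\varrho=(1+\gamma Hq(r))/2\le1$. It has value $v_0$, with the safe policy optimal, whenever $\|\phi-c\|\ge r$. At distance $d<r$,
$$f(\phi)-v_0=\frac{\gamma^3H^2}{2}\cdot\frac{q(r)-q(d)}{1+\gamma Hq(d)}\ge\frac{H^2(r^2-d^2)}{324}.\tag{12}$$
Here we used $\gamma\ge1/2$, $\gamma Hq(d)\le1/8$ and $q(r)-q(d)\ge(r^2-d^2)/18$.

Taking $r=H^{-1/2}$ and $d=0$ shows that any universally valid Lipschitz constant is at least $H^{3/2}/324$. Now draw tasks of the null family uniformly from $\Omega(N\Lambda^k)$ points that are more than $324\epsilon/H^{3/2}$ apart. The first occurrence of each point is loose. The expected number of first occurrences is $\Omega(\min\{m,N\Lambda^k\})$. ∎

### A.6 Proof of Theorem 5.2

We use the null family and put $w=36\sqrt\epsilon/H$. Call task $x_t$ *exposed* if some open ball, with center $c$ and radius $r\le H^{-1/2}$, contains no earlier task and satisfies $r^2-\|x_t-c\|^2\ge w^2$. By (12), the $(c,r)$-family then has value $v_0$ on all earlier tasks and value at least $v_0+4\epsilon$ on $x_t$.

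**Each exposed task is costly.** A value-transfer rule receives the same input in the two families. By validity, it is loose at $x_t$ in the null family with probability at least $3/4$.

For a planner, let searches on earlier tasks return $(v_0,\text{safe},0)$. This is exact in both families. A policy that is $\epsilon$-optimal in the null family takes the risky action with probability at most $\epsilon/v_0<1/2$. It then loses more than $2\epsilon$ at $x_t$ in the other family.

Couple the two runs using the same internal randomness. If the planner answers without searching $x_t$, it gives the same answer in both runs and is wrong in at least one. This has probability at most $1/4+1/4$. So it searches $x_t$ with probability at least $1/2$.

It remains to produce many exposed tasks.

**Advancing fronts.** Fix an integer $1\le\sigma\le\Lambda/51$, which is possible because $\Lambda\ge100$. For $j=1,\dots,\sigma^2$, layer $j$ consists of the points
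$$w\,(4\sigma i_1+j/\sigma,\ i_2,\dots,i_k),$$
where $i_1,\dots,i_k$ are nonnegative integers with $4\sigma wi_1,\ wi_2,\dots,wi_k<1/(2\sqrt k)$. Since $\sigma w\le1/2$, all these points lie in $B$. Each layer has the same number $n=\Omega(N/\sigma)$ of points.

To a point $x$ in layer $j$, attach the open ball with center $c=x+\sigma we_1$ and radius $r=w\sqrt{\sigma^2+1}$. Then $r\le H^{-1/2}$ and $r^2-\|x-c\|^2=w^2$. A point $z$ lies in this ball exactly when
$$\|z-x\|^2-2\sigma w(z-x)_1<w^2.\tag{13}$$

If $z$ has a different index $i_1$, then $|(z-x)_1|\ge3\sigma w$ and (13) fails. Otherwise, let $z$ lie in layer $j+l$, with its remaining indices offset by $\nu\in\mathbb Z^{k-1}$. Then (13) forces $\|\nu\|^2\le2l$. So the ball contains no point of layers $1,\dots,j$ other than $x$. For $l\ge1$, it contains at most $(1+2\sqrt{2l})^{k-1}$ points of layer $j+l$.

**Arbitrary order.** Present the layers in order, stopping after $m$ tasks or repeating a point as needed. Every new point is exposed, and there are $n\sigma^2=\Omega(N\sigma)$ points. Taking $\sigma=\lfloor\Lambda/51\rfloor$ gives $\Omega(T_{\rm any})$.

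**Independent tasks.** Give each point of layer $j$ a probability $p_j$ proportional to $2^{-j}$, so that $p_j\ge2^{-j}/n$. The ball of a point $x$ in layer $j$ has mass $\rho$, where
$$p_j\le\rho\le p_j\Big(1+\sum_{l\ge1}2^{-l}(1+2\sqrt{2l})^{k-1}\Big)=O(p_j).$$
If $x$ is the first task to land in its own ball, it is exposed. This happens by time $m$ with probability
$$\frac{p_j}{\rho}\big(1-(1-\rho)^m\big)=\Omega(\min\{1,mp_j\}).$$
The expected number of exposed tasks is therefore
$$\Omega\Big(\sum_{j=1}^{\sigma^2}\min\{n,\ m2^{-j}\}\Big).$$

If $m<2N$, take $\sigma=1$ to obtain $\Omega(m)$. Otherwise take
$$\sigma=\Big\lfloor\min\Big\{\Lambda/51,\ \sqrt{\log_2(m/N)}\Big\}\Big\rfloor .$$
Then $m2^{-j}\ge N$ for every layer, so the sum is $\Omega(N\sigma)$. In both cases it is $\Omega(T_{\rm iid})$. ∎

### A.7 Proof of Theorem 5.3

Let the root have reward 1, move to a zero-reward sink with probability $q$, and otherwise stay put. Its value is $H/(1+\gamma Hq)$. Compare the constant family $q=1/H$ with
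$$q_x(\phi)=\frac1H-\frac{w^2}{12}\,\chi\Big(\frac{\phi-x}{w}\Big),\qquad\chi(v)=(1-\|v\|^2)_+^3,$$
where $w=36\sqrt\epsilon/H$ as before.

We have $|\dot\chi|\le2$, $|\ddot\chi|\le6$ and $1/(2H)\le q_x\le1/2$. Hence $2|\ddot q_x|\le1$ and $\dot q_x^2/(q_x(1-q_x))\le144\epsilon/H\le1$. So this family is smooth.

For $q\le1/H$, the value has derivative at most $-H^2/8$ in $q$. The value at $x$ therefore rises by at least $H^2w^2/96>\epsilon$. At distance at least $w$ from $x$, the two families have identical MDPs.

Draw tasks of the constant family uniformly from a $w$-separated set of $\Omega(N)$ points. At the first occurrence of $x$, the rule receives the same input as under $q_x$, so it is loose with probability at least $3/4$. The expected number of first occurrences is $\Omega(\min\{m,N\})$. ∎

## B Pseudo-code

**Algorithm 1: Lifelong planning with cUCT**

1. Start with an empty index set $I$.
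2. For $t=1,\dots,m$:
   1. Observe $\phi_t$ and compute $U=U_{\rm cUCT}(\phi_t)$ from the sources in $I$.
   2. If some $i\in I$ satisfies $U-\ell_i(\phi_t)\le\epsilon$, output $\pi_i$.
   3. Otherwise, search on $\phi_t$ to obtain $(u_t,\pi_t,h_t)$, add $t$ to $I$, and output $\pi_t$.
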